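# How Many Environments Identify a Causal Effect When Only the Outcome Mechanism Changes?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study environments that change how a latent confounder acts on the outcome but have no influence on the treatment. The confounder has $d\ge2$ arbitrarily dependent coordinates, the treatment assignment and the response curve are unrestricted, and the outcome noise may change freely. For a binary treatment, we prove that generic identification of the causal effect requires exactly

$$\Big\lfloor \tfrac12\Big(\tbinom{2d+2}{d}-d^2\Big)\Big\rfloor+1$$

environments, a number asymptotic to $2\cdot4^d/\sqrt{\pi d}$. For a treatment with more than $d$ levels, the exact number falls to $\binom{d+1}{2}+2$, and conditional means and variances suffice. We also find the exponential growth rate for every fixed number of levels. The lower bounds hold even when the entire observational distributions are known.

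## 1 Introduction

Heterogeneous data are usually used against latent confounding in the manner of an instrument: the environment moves the treatment and leaves the outcome mechanism alone. Kivva, Akbari, Salehkaleybar and Kiyavash (2025) found that the opposite situation can also be informative. In a linear non-Gaussian model with one confounder $U$, two environments identify the effect of $T$ on $Y$ when they differ only in the coefficient $\gamma$ of $U$ on $Y$. The treatment then has the same distribution in both.

A single confounder is a strong restriction. Suppose that regions select people into a training program in the same way but reward several correlated, unrecorded skills differently. How many regions are needed to learn the effect of training?

With $d$ confounders, one might guess $d+1$. If the coefficient vectors were known, an affine combination of $d+1$ environments would cancel the confounding. Schur et al. (2026) attain this number with unknown coefficients, provided that the effect is linear and $\mathbb E[U\mid T]$ does not determine $T$. For a binary treatment, however, the second condition forces $\mathbb E[U\mid T=0]=\mathbb E[U\mid T=1]$, which leaves no bias to remove.

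We answer the question without either condition. Our contributions are the following.

- For a binary treatment, we prove that the effect is generically identifiable for every $d$, and we determine the exact number of environments (Theorem 2). For $d=2,3,4,5$ it is $6,24,98,384$.
- For a treatment with more than $d$ levels, the exact number is quadratic in $d$ (Theorem 3). Under two observable conditions, the whole response curve has a closed form (Proposition 1).
- We show that any ambiguity in sufficiently many cumulant contrasts is realized by causal models with identical observational distributions (Theorem 5). The thresholds therefore apply to every identification method.

## 2 Preliminaries

### 2.1 Notation

Let $\kappa_k$ denote the $k$-th cumulant. Let $S_k$ be the space of homogeneous polynomials (*forms*) of degree $k$ in $d$ variables. Put

$$N_k=\dim S_k=\binom{k+d-1}{d-1},\qquad N=N_2=\binom{d+1}2,\qquad M=\binom{2d+2}{d}-d^2 .$$

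A property holds at a *generic* point if it holds outside a proper algebraic subset. We compute generic ranks over $\mathbb C$, and the conclusions then hold at almost every real point. The *corank* of a linear map is the codimension of its image. Two elementary facts are used throughout.

- **(F1)** For $x\neq0$ and $k\geq1$, the map $S_k\to\mathbb C^d$, $Q\mapsto\nabla Q(x)$, is onto.
- **(F2)** Evaluation of an $r$-dimensional space of polynomials at $n$ generic points has rank $\min(r,n)$.

### 2.2 Identifiability from multiple environments

The treatment takes values in $\{0,\dots,q\}$, each with positive probability, and $U\in\mathbb R^d$. In environment $i\in\{1,\dots,n\}$,

$$U:=\epsilon_u,\qquad T:=g(U,\epsilon_t),\qquad Y^{(i)}:=f(T)+\langle\gamma_i,U\rangle+\epsilon_y^{(i)}, \tag{1}$$

where $\epsilon_u,\epsilon_t,\epsilon_y^{(i)}$ are independent. The coordinates of $\epsilon_u$ may be dependent. Every joint law of $(U,T)$ can be written in this way.

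**Assumption 1.** The functions $f,g$ and the laws of $\epsilon_u,\epsilon_t$ are common to all environments. The vector $\gamma_i$ and the law of $\epsilon^{(i)}_y$ may vary.

**Assumption 2.** The moment generating functions of $\epsilon_u$ and $\epsilon_y^{(i)}$ are finite near zero.

The target is $\beta=(\beta_1,\dots,\beta_q)$, where $\beta_t=f(t)-f(0)$. We observe the law of $(T,Y^{(i)})$ for each $i$. The *identified set* of a model consists of the effects of all models (1), with the same $d$, that induce these laws. The dimension has to be fixed, since an additional coordinate of $U$ could absorb $f(T)$.

Define forms $P_{t,k}\in S_k$ by

$$P_{t,k}(x)=\kappa_k(\langle x,U\rangle\mid T=t)-\kappa_k(\langle x,U\rangle\mid T=0).$$

The outcome noise cancels from the observable *contrasts*

$$y_{i,t,k}:=\kappa_k(Y^{(i)}\mid T=t)-\kappa_k(Y^{(i)}\mid T=0)=\beta_t\mathbf 1_{k=1}+P_{t,k}(\gamma_i). \tag{2}$$

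The *parameter of order $K$* is $\theta=(\beta,(P_{t,k})_{k\le K},\gamma_1,\dots,\gamma_n)$. It lies in a Euclidean space $\Theta_K$, and (2) defines a polynomial map $y=\Phi_K(\theta)$.

**Definition 1.** The effect is *generically identifiable* from $n$ environments if there are an order $K$ and a Lebesgue null set $E\subset\Theta_K$ such that every model with $\theta\notin E$ has a one-point identified set. It is *generically finitely identifiable* if the same holds with a finite identified set. The least such values of $n$ are denoted by $n^*(d,q)$ and $n_{\rm fin}(d,q)$.

Both properties persist when $n$ or $K$ increases. We call $\theta$ *ambiguous* if some model with parameter $\theta$ has more than one point in its identified set. We call it *infinitely ambiguous* if some such model has infinitely many.

## 3 Main result

**Theorem 1.** *Let $d\geq2$.*

*(a) If $q=1$, then $n_{\rm fin}=\lceil M/2\rceil$ and $n^*=\lfloor M/2\rfloor+1$.*

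*(b) If $q\ge d$, then $n_{\rm fin}=N+1$ and $n^*=N+2$.*

*(c) For fixed $q$, both $n_{\rm fin}^{1/d}$ and $(n^*)^{1/d}$ tend to $(q+1)^{1+1/q}/q$ as $d\to\infty$.*

The first values of $n^*$ are below. The column $d=1$ comes from Remark 1.

| Number of confounders $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Binary treatment | 2 | 6 | 24 | 98 | 384 | 1484 |
| More than $d$ levels | 2 | 5 | 8 | 12 | 17 | 23 |

Theorem 1 follows from Theorems 2–4, with Stirling's formula for part (c). Proofs not given in this section are in Appendix A.

### 3.1 The case $q=1$

**Theorem 2.** *Let $q=1$ and $d\ge2$.*

*(i) If $2n>M$, the effect is generically identifiable from the contrasts of order at most $d+2$.*

*(ii) If $2n=M$, it is generically finitely identifiable. For every large $K$, a subset of $\Theta_K$ of positive measure is ambiguous.*

*(iii) If $2n<M$, then for every large $K$, almost every $\theta\in\Theta_K$ is infinitely ambiguous.*

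The mechanism behind (i) is that a testable constraint yields a formula for the effect. Drop the index $t$, and let $H$ be a polynomial that vanishes on all contrast arrays of the model. Replacing $\gamma_i$ by $s\gamma_i$ keeps $H$ equal to zero. Differentiating at $s=1$ gives

$$\beta\,\frac{\partial H}{\partial y_{i,1}}=\sum_k k\,y_{i,k}\,\frac{\partial H}{\partial y_{i,k}} .$$

Thus $\beta$ is a rational function of the contrasts whenever the derivative on the left is nonzero. Counting parameters produces a constraint when $2n>M$. Most of the proof goes into showing that fewer environments do not suffice.

### 3.2 The case $q\ge d$

**Theorem 3.** *Let $q\ge d\geq2$.*

*(i) If $n\ge N+2$, the effect is generically identifiable from conditional means and variances.*

*(ii) If $n=N+1$, it is generically finitely identifiable. For every large $K$, almost every $\theta\in\Theta_K$ is ambiguous.*

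*(iii) If $n\le N$, then for every large $K$, almost every $\theta\in\Theta_K$ is infinitely ambiguous.*

With enough treatment levels, linear algebra recovers the effect. Write $m_t=(y_{i,t,1})_i$ and $v_t=(y_{i,t,2})_i$ for the vectors of mean and variance contrasts in $\mathbb R^n$.

> **Algorithm 1.** Input: $d$ and the vectors $m_t,v_t$.
>
> 1. Check that the $v_t$ span a space of dimension $N$.
> 2. Find a level $s$ and a vector $c$, orthogonal to $(1,\dots,1)$ and to all $v_t$, with $\sum_i c_im_{s,i}\neq0$.
> 3. Return
> $$\beta_s=\frac{\sum_ic_im_{s,i}^2}{2\sum_ic_im_{s,i}},\qquad \beta_t=\frac{\sum_ic_im_{t,i}(m_{s,i}-\beta_s)}{\sum_ic_im_{s,i}} .$$

**Proposition 1.** *Whenever steps 1 and 2 succeed, Algorithm 1 returns the true effect. They succeed generically if $q\geq N$ and $n\ge N+2$.*

The first assertion needs no genericity. Its proof also covers a continuous treatment, provided that $f$ and the conditional mean and covariance of $U$ are continuous in $t$.

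### 3.3 The remaining cases

**Theorem 4.** *If $d\ge2$ and $1\le q\le d$, then*

$$\binom{d+\lfloor d/q\rfloor}{d-1}<n_{\rm fin}\le n^*\le q\binom{d+\lceil d/q\rceil+1}{d}-d^2+1 .$$

**Remark 1.** For $d=1$, two environments suffice for every $q$. Generically, (2) gives

$$r:=\frac{\gamma_2}{\gamma_1}=\frac{y_{2,1,3}\,y_{1,1,2}}{y_{1,1,3}\,y_{2,1,2}},\qquad \beta_t=\frac{y_{2,t,1}-r\,y_{1,t,1}}{1-r}.$$

One environment does not suffice, since $(U,f)$ can be replaced by $(U+h(T)/\gamma_1,\,f-h)$ for any function $h$.

### 3.4 Non-identifiability

Finitely many contrasts carry less information than the observational laws. The next theorem closes this gap for all of our lower bounds.

**Theorem 5.** *Let $d\geq2$ and $K\ge\max(n,2)$. Let $\mathcal C\subset\Theta_K$ be a compact set on which $\Phi_K$ is constant. Suppose that in every $\theta\in\mathcal C$ the vectors $\gamma_i$ are nonzero and pairwise linearly independent. Then there are models $\mathcal M_\theta$, $\theta\in\mathcal C$, satisfying Assumptions 1 and 2, such that $\mathcal M_\theta$ has parameter $\theta$ and all of them induce the same observational laws.*

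*Proof.* Let $y$ be the common value of $\Phi_K$. For a function $\rho$ on $\mathbb R^d$, let $R_\gamma\rho$ be the density of the image of $\rho(u)\,du$ under $u\mapsto\langle\gamma,u\rangle$.

**Step 1: signed densities with prescribed projections.** Fix $\pi_{i,t}\in C_c^\infty(\mathbb R)$, independent of $\theta$, whose moments of orders $0,\dots,K$ are $0,0,y_{i,t,2},\dots,y_{i,t,K}$. Using test functions dual to the monomials, choose $\rho_t^0\in C^\infty_c(\mathbb R^d)$, depending linearly on $P$, such that

$$\int\langle x,u\rangle^k\rho^0_t(u)\,du=\begin{cases}0,&k=0,1,\\ P_{t,k}(x),&2\le k\le K.\end{cases}\tag{3}$$

The moments of $\pi_{i,t}-R_{\gamma_i}\rho^0_t$ vanish through order $K$. This function is therefore the $(K+1)$-st derivative of some $\varphi\in C_c^\infty(\mathbb R)$.

Let $\chi$ be a radial test function with integral one on every hyperplane through the origin. Let $\Pi_i$ be the orthogonal projection onto $\gamma_i^\perp$. Then

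$$G(u)=|\gamma_i|\,\varphi(\langle\gamma_i,u\rangle)\,\chi(\Pi_iu)$$

satisfies $R_{\gamma_i}G=\varphi$.

Apply to $G$ a product of $K+1$ directional derivatives $\partial_v$, each with $\langle\gamma_i,v\rangle=1$. Choose the directions continuously in $\theta$, so that every $\gamma_j$ with $j\neq i$ is orthogonal to at least one of them. Pairwise independence makes this possible. Call the result $H_{i,t}$. Since $R_\gamma\partial_vG=\langle\gamma,v\rangle(R_\gamma G)'$,

$$R_{\gamma_i}H_{i,t}=\pi_{i,t}-R_{\gamma_i}\rho_t^0,\qquad R_{\gamma_j}H_{i,t}=0\quad(j\ne i).$$

The moments of $H_{i,t}$ vanish through order $K$. Hence $\rho_t=\rho^0_t+\sum_iH_{i,t}$ satisfies (3), and $R_{\gamma_i}\rho_t=\pi_{i,t}$ for every $i$. Set $\rho_0=0$ and $\pi_{i,0}=0$.

**Step 2: probability laws.** By compactness, the $\rho_t$ are uniformly bounded and have uniformly bounded supports. We can thus choose, independently of $\theta$,

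- a multiple $\Lambda$ of the indicator of a ball, with $\Lambda\ge|\rho_t|$ for all $t$;
- a multiple $\Omega$ of the indicator of an interval, with $\Omega\geq R_{\gamma_i}\Lambda$ for all $i$;
- a constant $C>\max_i|\gamma_i|^2$.

Let $\mathrm{CP}(\nu)$ denote a compound Poisson variable with Lévy density $\nu$. Write $P_{t,1}=\langle a_t,\cdot\rangle$, and set $a_0=0$ and $\beta_0=0$. Take $T$ uniform, $f(t)=\beta_t$, and, with independent summands,

$$U\mid T=t\ \sim\ a_t+\mathcal N(0,I)+\mathrm{CP}(\Lambda+\rho_t),$$

$$\epsilon_y^{(i)}\sim\mathcal N(0,C-|\gamma_i|^2)+\mathrm{CP}(\Omega-R_{\gamma_i}\Lambda).$$

These laws have finite moment generating functions. The cumulants of $\mathrm{CP}(\nu)$ are the moments of $\nu$, so the model has parameter $\theta$. With $y_{i,0,1}=0$,

$$Y^{(i)}\mid T=t\ \sim\ y_{i,t,1}+\mathcal N(0,C)+\mathrm{CP}(\Omega+\pi_{i,t}),$$

which does not depend on $\theta$. ∎

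**Remark 2.** In these models $U$ has a smooth positive density in each treatment arm, so all propensities are positive. The lower bounds say that no generic condition on the coefficients and finitely many forms $P_{t,k}$ can guarantee identification. They do not say that every individual model below the threshold is unidentified.

## 4 Related Work

Methods such as the Causal Dantzig (Rothenhäusler et al., 2019) exploit environments that shift the treatment. The two works closest to ours exploit changes on the outcome side.

Kivva et al. (2025, Section 3.3) treat one confounder, a linear treatment equation and invariant outcome noise, under an explicit non-Gaussianity condition. Schur et al. (2026, Proposition 1) allow a vector confounder and require invariance only of its conditional mean, which is weaker than Assumption 1. They need a linear effect and $\mathbb E[\operatorname{Var}(T\mid\mathbb E[U\mid T])]>0$. This inequality fails for generic parameters in (1), because $t\mapsto\mathbb E[U\mid T=t]$ is then injective. Neither work gives the thresholds proved here, and our results do not contain theirs.

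In linear models with $d$ *independent* non-Gaussian confounders, one environment already leaves only $d+1$ candidates (Salehkaleybar et al., 2020; Schkoda et al., 2024). A proxy or an instrument can select among them (Tramontano et al., 2025). Those arguments use diagonal cumulant tensors, which are unavailable in (1). Cancelling outcome noise by comparing transforms across treatment arms, as in (2), appears in Bonhomme and Sauder (2011).

Several proof ideas come from other fields.

- Equation (2) resembles the moment approach to tomography with unknown view angles (Basu and Bresler, 2000). Here the lengths of the viewing vectors and an offset are unknown too.
- Step 1 of Theorem 5 is a version of the classical consistency theory for finitely many projections (see Falconer, 1979).
- Proving uniqueness through tangent spaces is familiar from tensor decomposition (Chiantini and Ottaviani, 2012).
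- Our rank computation is an interpolation problem for a normal bundle, in the sense of Atanasov et al. (2019).
- The exchange argument in Lemma 5 follows the stationarity argument of Blomenhofer and Casarotti (2023), who trace it to Ådlandsvik and Nenashev.

## 5 Numerical Illustration

The following is an exact population calculation. Take $d=2$ and $q=3$, with $P_{1,2},P_{2,2},P_{3,2}$ spanning $S_2$. Let $\beta_1=1$, let $P_{1,1}(x)=x_1+2x_2$, and let

$$\gamma_1,\dots,\gamma_5=(1,0),\ (0,1),\ (1,1),\ (1,-1),\ (2,3).$$

The unadjusted differences in means are $m_1=(2,3,4,0,9)$, all biased. The variance contrasts give $c=(8,3,-9,-3,1)$ up to scale. Algorithm 1 returns $-4/(2\cdot(-2))=1$.

With only the first four environments, the coefficient vectors $\gamma_i-(0,2)$ and the effect $\beta_1=5$ can reproduce the contrasts of every order. Theorem 5 then supplies two observationally identical models with effects $1$ and $5$.

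## 6 Conclusion

Environments that never move the treatment can generically identify its effect under any fixed number of dependent confounders. The number required is exponential in $d$ for a binary treatment and quadratic once the treatment has more than $d$ levels. We have not determined the exact threshold for $1<q<d$, the threshold when the outcome noise is known to be invariant, or finite-sample rates.

## Appendix A: Proofs

Throughout, $d\geq2$. The differential of $\Phi=\Phi_K$ is

$$D\Phi(\delta\theta)_{i,t,k}=\delta\beta_t\mathbf 1_{k=1}+\delta P_{t,k}(\gamma_i)+\nabla P_{t,k}(\gamma_i)\cdot\delta\gamma_i .$$

Let $D_0\Phi$ be its restriction to $\delta\beta=0$. Changes of basis for $U$ give the *trivial* kernel vectors

$$\delta\beta=0,\qquad\delta P_{t,k}(x)=-\nabla P_{t,k}(x)\cdot Bx,\qquad\delta\gamma_i=B\gamma_i,$$

where $B$ is a $d\times d$ matrix. They form a space of dimension $d^2$ when the $\gamma_i$ span.

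### A.1 From ranks to identifiability

For $u\in\mathbb C^q$, let $e_i(u)$ be the contrast array with first-order entries $u$ in environment $i$ and zeros elsewhere.

**Lemma 1.** *For generic $\theta$, every $\theta'$ with $\Phi(\theta')=\Phi(\theta)$ satisfies $e_i(\beta-\beta')\in\operatorname{im}D\Phi(\theta)$ for all $i$.*

*Proof.* Let $Z$ be the Zariski closure of the image of $\Phi$, and let $y=\Phi(\theta)$. By generic smoothness, $\operatorname{im}D\Phi(\theta)$ is the Zariski tangent space $T_yZ$.

Scaling $\gamma_i'$ traces a curve in $Z$ through $y$. Its velocity has entries $k(y_{i,t,k}-\beta'_t\mathbf 1_{k=1})$ in environment $i$ and zeros elsewhere. Scaling $\gamma_i$ gives the same vector with $\beta$ in place of $\beta'$. Both vectors lie in $T_yZ$, and their difference is $e_i(\beta-\beta')$. ∎

No genericity is required of $\theta'$ in this lemma.

**Lemma 2.** *Suppose that with $n$ environments, $\ker D\Phi_K$ generically consists of trivial vectors. Then $n_{\rm fin}\le n$. If also $q(K-1)\geq d$, then the contrasts of order at most $K$ from $n+1$ environments generically determine $\beta$.*

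*Proof.* The differential of $\beta_t$ generically vanishes on $\ker D\Phi$. By the Jacobian criterion, $\beta_t$ is algebraic over the field generated by the components of $\Phi$. So there is a polynomial identity

$$\sum_{j=0}^r a_j(\Phi(\theta))\,\beta_t^j=0,\qquad a_r\circ\Phi\not\equiv0,$$

valid for all $\theta$. Wherever $a_r(\Phi(\theta))\neq0$, it leaves finitely many values of $\beta_t$.

Now take $n+1$ environments, a generic $\theta$, and any $\theta'$ with the same contrasts. Lemma 1 gives $\delta\theta$ with $D\Phi(\delta\theta)=e_{n+1}(\beta-\beta')$. Its restriction to the first $n$ environments is trivial. After subtracting a trivial vector, we may assume $\delta\beta=0$ and $\delta P=0$.

Then $\nabla P_{t,k}(\gamma_{n+1})\cdot\delta\gamma_{n+1}=0$ for all $t$ and all $k\geq2$. By (F1), these $q(K-1)\geq d$ gradients generically span. Thus $\delta\gamma_{n+1}=0$, and $\beta=\beta'$. ∎

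**Lemma 3.** *If $K\geq\max(n,2)$ and $D_0\Phi_K$ is generically onto, then almost every $\theta\in\Theta_K$ is infinitely ambiguous.*

*Proof.* For $\beta'$ in a small closed ball about $\beta$, the implicit function theorem gives a continuous choice of $(P',\gamma')$ with $\Phi_K(\beta',P',\gamma')=\Phi_K(\theta)$. Apply Theorem 5 to this family. ∎

### A.2 Proofs of Theorem 3 and Proposition 1

For $N+1$ generic vectors $\gamma_i$, (F2) gives a nonzero vector $c$, unique up to scale, with $\sum_ic_i\gamma_i\gamma_i^\top=0$. Put

$$\sigma=\sum_ic_i,\qquad w=\sum_ic_i\gamma_i.$$

Applying (F2) to $S_2\oplus\mathbb C1$ and to $S_2\oplus\mathbb Cx_1$ shows that $\sigma\neq0$ and $w\ne0$.

**Identifiability in Theorem 3(i) and (ii).** Take $n=N+1$ and $K=2$. By Lemma 2 and semicontinuity of rank, it suffices to find one $\theta$ with $\dim\ker D\Phi=d^2$.

Choose $\gamma$ generic. For $t\le d$, take $P_{t,1}(x)=x_t$, and choose $P_{t,2}$ so that $\nabla P_{t,2}(w)$ is the $t$-th coordinate vector. Consider a kernel vector. After subtracting a trivial vector, we have $\delta P_{t,1}=0$ for $t\le d$. The first-order equations then give $\delta\gamma_i=-b$ for all $i$, where $b=(\delta\beta_1,\dots,\delta\beta_d)$.

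The second-order equations read $\delta P_{t,2}(\gamma_i)=\nabla P_{t,2}(\gamma_i)\cdot b$. Multiply by $c_i$ and sum. For $t\le d$ this gives

$$0=\nabla P_{t,2}(w)\cdot b=b_t.$$

So $\delta\gamma=0$. For every $t$, the polynomials $\delta\beta_t+\delta P_{t,1}$ and $\delta P_{t,2}$ now vanish at $N+1$ generic points, and hence are zero.

**Theorem 3(iii).** For $o\in\mathbb R^d$, the substitution

$$\gamma_i'=\gamma_i-o,\qquad P'_{t,1}=P_{t,1},\qquad\beta'_t=\beta_t+P_{t,1}(o)\tag{4}$$

preserves the first-order contrasts. Suppose $n\le N$, $\theta$ is generic and $o$ is small. For every $k\geq2$, evaluation of $S_k$ at $\gamma'$ is onto. Add to $P_{t,k}$ the correction of least norm that makes $P'_{t,k}(\gamma_i')=P_{t,k}(\gamma_i)$ for all $i$. As $o$ ranges over a small closed ball, we obtain a compact family containing $\theta$, with constant contrasts and infinitely many effects. Theorem 5 applies.

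**Ambiguity in Theorem 3(ii).** Let $n=N+1$, and use (4) with $o=2w/\sigma$. Then

$$\sum_ic_i\gamma_i'\gamma_i'^\top=-wo^\top-ow^\top+\sigma\,oo^\top=0 .$$

We check that $\gamma'$ is generic when $\gamma$ is. The map $\tau:\gamma\mapsto\gamma'$ is regular on the open set $\mathcal G$ where evaluation of $S_2$ is injective and $\sigma\neq0$. It fixes a configuration in $\mathcal G$ with $\gamma_n=0$ and the other vectors generic. Hence $\mathcal G\cap\tau^{-1}(\mathcal G)$ is nonempty. On this set, $\tau$ preserves $c$ and sends $w$ to $-w$, so $\tau^2$ is the identity. Thus $\tau$ is birational.

For generic $\gamma$, evaluation of $S_2$ therefore has the same image $c^\perp$ at $\gamma$ and at $\gamma'$. This lets us match the second-order contrasts. Since $N+1\le N_k$ for $k\geq3$, all higher contrasts can be matched as well. Finally, $\beta'\neq\beta$ when $P_{1,1}(w)\neq0$. Apply Theorem 5 to $\{\theta,\theta'\}$. ∎

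**Proposition 1.** In any model inducing the data, the $v_t$ lie in $\{(Q(\gamma_i))_i:Q\in S_2\}$. This space has dimension at most $N$, so by step 1 they span it. Hence $c$ annihilates the evaluations of $P_{t,1}P_{s,1}$:

$$\sum_ic_i(m_{t,i}-\beta_t)(m_{s,i}-\beta_s)=0 .$$

Since $\sum_ic_i=0$, the case $t=s$ gives the first formula, and general $t$ gives the second.

If $q\geq N$, generic forms $P_{t,2}$ span $S_2$. If also $n\ge N+2$, evaluation is generically injective on $S_2\oplus\mathbb R1\oplus\mathbb RP_{1,1}$. Both steps then succeed with $s=1$. ∎

### A.3 Reduction to interpolation, and proof of Theorem 4

Let $\mathbb F=\mathbb C(x_1,\dots,x_d)$. Let $Q_1,\dots,Q_r$ be generic forms of prescribed positive degrees, with $r\geq d+1$ and at least one form quadratic. Let $J$ be their $r\times d$ Jacobian matrix. Let $A$ be an $(r-d)\times r$ polynomial matrix whose rows are an $\mathbb F$-basis of the left kernel of $J$.

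Write $V_0$ for the space of $r$-tuples of forms of these degrees. Write $V$ for the larger space in which the entries of degree one may have constant terms. For $V'\in\{V_0,V\}$, define

$$L:V'\times(\mathbb C^d)^n\to(\mathbb C^r)^n,\qquad L(F,\delta\gamma)=\big(F(\gamma_i)+J(\gamma_i)\,\delta\gamma_i\big)_i .$$

When the $Q_j$ are all the $P_{t,k}$, this map is $D_0\Phi$ or $D\Phi$.

**Lemma 4.** *The space $W=AV'$ has dimension $\dim V'-d^2$. For generic $\gamma$, the evaluation map $\mathrm{ev}:W\to(\mathbb C^{r-d})^n$ satisfies*

$$\operatorname{corank}L=\operatorname{corank}\mathrm{ev},\qquad\dim\ker L=d^2+\dim\ker\mathrm{ev}.$$

*Proof.* The $r\times d$ matrices of rank less than $d$ have codimension $r-d+1\geq2$. By (F1), the pairs $(x,Q)$ with $x\ne0$ and $\operatorname{rank}J(x)<d$ have that codimension too. Since $d\geq2$, it follows that for generic $Q$ the matrix $J(x)$ has rank $d$ outside a set of codimension at least two.

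Suppose $F\in V'$ and $AF=0$. Then $F=Jv$ for some $v\in\mathbb F^d$. By Cramer's rule, $v$ is regular outside codimension two, so it is polynomial. Let $v_l$ be its homogeneous part of degree $l$. Comparing degrees gives $Jv_l=0$, and hence $v_l=0$, for $l\geq2$. For a quadratic $Q_j$, the same comparison gives $\nabla Q_j\cdot v_0=0$. As $Q_j$ is nondegenerate, $v_0=0$.

Thus $v$ is linear. Conversely, distinct linear $v$ give distinct elements $Jv\in V_0$ killed by $A$. This proves the dimension formula. The remaining assertions hold because, at a generic point, $J(\gamma_i)$ is injective with image $\ker A(\gamma_i)$. ∎

**Proof of Theorem 4.** For the upper bound, take $K=\lceil d/q\rceil+1$. Then $W=AV$ has dimension $q\binom{d+K}d-d^2$. Each additional generic point lowers the dimension of a nonzero evaluation kernel. So with $n=\dim W$ environments, $\ker D\Phi$ consists of trivial vectors. Lemma 2 applies.

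For the lower bound, put $k_0=\lfloor d/q\rfloor$ and let $n\le N_{k_0+1}=\binom{d+k_0}{d-1}$. The $qk_0\le d$ gradients $\nabla P_{t,k}(\gamma_i)$ with $k\le k_0$ are generically independent. The $\delta\gamma_i$ can therefore produce any change in the contrasts of these orders. By (F2), the $\delta P_{t,k}$ with $k>k_0$ can then produce any change in the others. Thus $D_0\Phi_K$ is onto for every $K$, and Lemma 3 applies. ∎

### A.4 Exact ranks for a binary treatment

From now on $q=1$, and we drop the index $t$. For $K=d+2$, the space $W$ of Lemma 4 consists of pairs of polynomials.

**Lemma 5.** *Let $W$ be a space of pairs of polynomials, of finite dimension $\ell$. Suppose that $\dim_{\mathbb C}\lambda(W)\geq(\ell-1)/2$ for every nonzero $\mathbb F$-linear map $\lambda:\mathbb F^2\to\mathbb F$. Then evaluation of $W$ at $n$ generic points has rank $\min(\ell,2n)$.*

*Proof.* For a tuple $p$ of points, let $W(p)$ be the subspace vanishing at them. A generic point imposes on a subspace as many conditions as the dimension of its $\mathbb F$-span. If the conclusion fails, there is therefore some $j\geq0$ such that, for a generic $j$-tuple $p$, the space $W(p)$ has dimension $\ell-2j\geq2$ and spans an $\mathbb F$-line $E(p)$.

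For a generic $(j+1)$-tuple, the vanishing subspace has dimension $\ell-2j-1\geq1$. It is contained in $W(p)$ for each $j$-subtuple $p$, so all these subtuples give the same line. Exchanging points one at a time shows that $E(p)$ equals a fixed line $E$ for generic $p$.

Consequently $W(p)=(W\cap E)(p)$. Each generic point imposes exactly one condition on a nonzero subspace of $E$. Hence $\dim(W\cap E)=\ell-j$. A functional with kernel $E$ then has $\dim\lambda(W)=j\le(\ell-2)/2$, a contradiction. ∎

**Lemma 6.** *Let $P_1,\dots,P_{d+2}$ be generic. For every nonzero $\lambda\in\mathbb F^{d+2}$ with $\sum_k\lambda_k\nabla P_k=0$,*

$$\dim_{\mathbb C}\big(\lambda_1S_1+\dots+\lambda_{d+2}S_{d+2}\big)\geq(M-1)/2 .$$

*Proof.* Put $a=N_0+\dots+N_{d+1}=\binom{2d+1}d$ and $b=N_{d+2}=\binom{2d+1}{d-1}$. Then $M=a+b-d^2$, and $a-b$ is the Catalan number $C_{d+1}$.

**Case 1: $\lambda_{d+2}=0$.** Here $\lambda$ spans the left kernel of the Jacobian of $P_1,\dots,P_{d+1}$. By Lemma 4, the dimension in question is $a-1-d^2$. The required inequality is $C_{d+1}\geq d^2+1$. It holds with equality at $d=2$. With each increase of $d$, its left side at least doubles and its right side at most doubles.

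**Case 2: $\lambda_{d+2}\neq0$.** Normalize $\lambda_{d+2}=1$. If $d=2$, the dimension is at least $N_4=5=(M-1)/2$. Assume $d\geq3$, and put

$$\Delta_k=\det(\nabla P_1,\dots,\nabla P_{d-1},\nabla P_k).$$

The relation satisfied by $\lambda$ gives

$$\lambda_d\Delta_d+\lambda_{d+1}\Delta_{d+1}+\Delta_{d+2}=0.\tag{5}$$

We claim that for generic $P$ there is a point at which $\Delta_d=\Delta_{d+1}=0\neq\Delta_{d+2}$. Let $\mathcal D$ be the variety of $(d+1)\times d$ matrices of rank less than $d$. It is irreducible of codimension two. For every $P$, its preimage under

$$x\mapsto(\nabla P_1(x),\dots,\nabla P_{d+1}(x))$$

contains the origin, where the rank is at most one. By the dimension theorem, this preimage has dimension at least $d-2\geq1$. So it contains a nonzero point.

Let $\mathcal I$ be the set of pairs $(x,P)$ with $x\neq0$ in this preimage. By (F1), $\mathcal I$ is an affine bundle over $(\mathbb C^d\setminus0)\times\mathcal D$, and so is irreducible. Also by (F1), the open subset of $\mathcal I$ where $\Delta_{d+2}(x)\neq0$ is nonempty. Since $\mathcal I$ projects onto the space of all $P$, the projection of this dense open subset contains every generic $P$. This proves the claim.

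Evaluating (5) at such a point shows that $\lambda_k$ is not a polynomial for some $k\in\{d,d+1\}$. Let $h$ be an irreducible factor of its reduced denominator. If $Q\in S_k$ and $\lambda_kQ\in S_{d+2}$, then $h$ divides $Q$. Such forms $Q$ span a space of dimension at most $N_{k-1}$. Therefore

$$\dim(S_{d+2}+\lambda_kS_k)\geq b+N_k-N_{k-1}\geq b+\binom{2d-2}{d-2}.$$

It remains to check that $2\binom{2d-2}{d-2}\geq C_{d+1}-d^2-1$. For $d=3,4,5,6$, this reads $8\geq4$, $30\geq25$, $112\geq106$ and $420\geq392$. For $d\geq7$,

$$\frac{C_{d+1}}{2\binom{2d-2}{d-2}}=\frac{2(4d^2-1)}{(d^2-1)(d+2)}\le1 .\qquad∎$$

**Lemma 7.** *For $K=d+2$ and generic $\theta$, the following hold.*

*(a) $\operatorname{corank}D\Phi=\max(2n-M,0)$ and $\dim\ker D\Phi=d^2+\max(M-2n,0)$.*

*(b) $\operatorname{corank}D_0\Phi=\max(2n-M+1,0)$.*

*(c) If $n\le M-d-1$, every nonzero covector annihilating $\operatorname{im}D_0\Phi$ has a nonzero first-order entry.*

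*Proof.* We have $\dim V=\sum_{k=0}^{d+2}N_k=\binom{2d+2}d$. By Lemma 4, $AV$ and $AV_0$ have dimensions $M$ and $M-1$. By Lemma 6, both satisfy the hypothesis of Lemma 5. This gives (a) and (b).

For (c), apply Lemma 4 to the $d+1$ forms $P_2,\dots,P_{d+2}$. The resulting $W$ is a space of scalar polynomials of dimension $M-d-1$. By (F2), $D_0\Phi$ is onto after the first-order coordinates are deleted. This is equivalent to (c). ∎

### A.5 Proof of Theorem 2

We use two numerical facts. First, $M\geq2d+4$. Second, $\lfloor M/2\rfloor\le N_{d+3}$. The latter reads $5\le6$ for $d=2$, and for $d\geq3$ it follows from $N_{d+3}=\frac d{d+3}\binom{2d+2}d$.

**Part (i).** It suffices to take $n=\lfloor M/2\rfloor+1$, which is at most $M-d-1$. By Lemma 7(a) and (c), some covector $\mu$ annihilates $\operatorname{im}D\Phi$ and has an entry $\mu_{i,1}\neq0$. For any $\theta'$ with the same contrasts, Lemma 1 gives $\mu_{i,1}(\beta-\beta')=0$.

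**Part (iii).** By Lemma 7(b), $D_0\Phi_{d+2}$ is generically onto. Since $n\le N_k$ for $k\geq d+3$, (F2) shows that $D_0\Phi_K$ is generically onto for all larger $K$. Apply Lemma 3.

**Part (ii).** Finite identifiability follows from Lemma 7(a) and Lemma 2. It remains to construct real competing parameters on a set of positive measure.

Since $M=2n$ is even, $d\geq4$, and consequently $d+5\le n\le M-d-1$. Call $\gamma$ *good* if its vectors are pairwise independent and evaluation of $S_{d+3}$ at $\gamma$ is onto. Generic $\gamma$ are good, and multiplying individual vectors by nonzero scalars preserves goodness. At a good $\gamma$, evaluation of $S_k$ is onto for all $k\geq d+3$, as one sees by multiplying by powers of a linear form that vanishes at no $\gamma_i$.

*Step 1: a local hypersurface.* Write $\Phi_{d+2}(0,P,\gamma)=(m,z)$, where $m\in\mathbb R^n$ collects the first-order contrasts and $z=(z_{i,k})_{k\geq2}$ collects the rest. By Lemma 7(b) and (c), this map generically has corank one, and its annihilating covector has a nonzero first-order entry. By symmetry among the environments, all its first-order entries are generically nonzero.

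The constant rank theorem gives a nonempty open set $O$ of real pairs $(P,\gamma)$, with $\gamma$ good, whose image is an analytic graph

$$\Sigma:\quad m_n=h(m_1,\dots,m_{n-1},z)$$

over a product of open boxes. We may arrange that $h$ and all $\partial h/\partial m_i$ are nowhere zero.

*Step 2: $h(\cdot,z)$ is not affine for some $z$.* Suppose it is affine for every $z$. Scaling $P_1$ scales $m$ and fixes $z$. Hence $h=\sum_{i<n}c_i(z)m_i$, with all $c_i\neq0$.

For $2\le k\le d+2$, replacing $P_k$ by $P_k+sP_1^k$ fixes $m$ and adds $sm_j^k$ to each $z_{j,k}$. Differentiation at $s=0$ gives

$$\sum_{j=1}^nm_j^k\sum_{i<n}m_i\frac{\partial c_i}{\partial z_{j,k}}=0,\qquad\text{where } m_n=\sum_{i<n}c_im_i .$$

For fixed $z$, this is a polynomial identity in $m_1,\dots,m_{n-1}$. Only $j=n$ contributes squarefree monomials. Their coefficients give

$$\sum_{i\in I}\frac1{c_i}\frac{\partial c_i}{\partial z_{n,k}}=0\qquad\text{for every } I\subset\{1,\dots,n-1\}\text{ with }|I|=k+1 .$$

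Since $n-1\geq k+2$, comparing subsets shows that all summands are equal, and hence zero. So $h$ does not depend on any $z_{n,k}$. But scaling $\gamma_n$ changes $m_n\neq0$, and among the arguments of $h$ it changes only the $z_{n,k}$. This is a contradiction.

*Step 3: competing parameters.* Let $\Sigma_z\subset\mathbb R^n$ be the slice of $\Sigma$ at $z$. By Step 2, there are $z$ and $m,m'\in\Sigma_z$ such that $m-m'$ is not tangent to $\Sigma_z$ at $m'$. No coordinate is locally constant on a slice, so after a perturbation we also have $m_i\neq m_i'$ for all $i$. These conditions are open. Thus such an $m'$ exists for every $(P,\gamma)$ in a nonempty open set $O'\subset O$.

Choose $(P',\gamma')\in O$ with image $(m',z)$. For $b\neq0$, put $s_i=b/(m_i-m'_i)$. Then

$$\Phi_{d+2}\big(0,P,(s_i\gamma_i)_i\big)=\Phi_{d+2}\big(b,P',(s_i\gamma_i')_i\big).\tag{6}$$

Indeed, the first-order entries are $s_im_i=b+s_im_i'$, and the entries of order $k\geq2$ are $s_i^kz_{i,k}$ on both sides.

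By non-tangency, $(m',b)\mapsto(m-m')/b$ is a local diffeomorphism from $\Sigma_z\times(\mathbb R\setminus0)$ to $\mathbb R^n$. So for each $(P,\gamma)\in O'$, the vectors $s$ that occur in (6) contain a nonempty open set.

*Step 4: positive measure.* Let $\mathcal B$ be the set of pairs $(P,\gamma)$, with $\gamma$ good, such that $\Phi_{d+2}(0,P,\gamma)=\Phi_{d+2}(b,P',\gamma')$ for some $b\neq0$, some $P'$ and some good $\gamma'$. This set is semialgebraic, and so measurable.

Suppose that $\mathcal B$ is null. Then its preimage under each rescaling $\gamma_i\mapsto s_i\gamma_i$, with all $s_i\neq0$, is null. By Fubini's theorem, almost every $(P,\gamma)$ is sent into $\mathcal B$ by only a null set of vectors $s$. This contradicts Step 3, so $\mathcal B$ has positive measure.

Adding a common constant to both effects preserves equality of the contrasts. Any choice of $P_k$ for $k>d+2$ can be matched by some $P_k'$, since $\gamma'$ is good. For every large $K$, a subset of $\Theta_K$ of positive measure therefore has competing parameters with the same contrasts and a different effect. By Theorem 5, every point of this subset is ambiguous. ∎
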